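\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\rnd}[1]{\mathbf{#1}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\transpose}{^\mathsf{T}}
\newcommand{\hmu}{\hat{\boldsymbol{\mu}}}
\newcommand{\bmu}{\bar{\boldsymbol{\mu}}}
\newcommand{\lowrankelim}{\texttt{LowRankElim}}
\newcommand{\etal}{\emph{et al.}}
\let\det\relax
\DeclareMathOperator{\det}{det}

\begin{document}

\title{A Short Analysis of Stochastic Low-Rank Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\lowrankelim{} searches for the largest entry of a noisy rank-$d$ matrix by comparing determinants. We give a short proof of its regret bound. The proof rests on one elementary fact: every column of a square substochastic matrix has an entry that is at least the absolute value of the determinant. This fact replaces the longest part of the original analysis and improves the leading factor of the bound from $3072 d^3$ to $320$. We also correct a constant in the confidence intervals. With the corrected constant, our bound holds for every $d$. With the published constant, it holds for $d \leq 4$, and we show that the published bound is false for $d \geq 40$.
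\end{abstract}

\section{Introduction}

We revisit the stochastic low-rank bandit of Kveton \etal~\cite{kveton17}, in which an agent looks for the largest entry of a $K \times L$ matrix of rank $d$ by sampling its $d \times d$ submatrices. Their algorithm, \lowrankelim, discards sets of rows and columns whose latent factors span a small volume. Their main theorem says that its regret is logarithmic in the horizon and linear in $K + L$. The difficulty is that the algorithm compares volumes but is rewarded by entries. The original proof links the two through a stability lemma, which says that a substochastic matrix with a large determinant is close to a permutation matrix, and then tracks the effect of this perturbation on the reward.

This paper has three contributions. First, we show that no stability lemma is needed. Only one row and one column matter for the reward, so it is enough to find \emph{one} large entry in \emph{one} prescribed column of a substochastic matrix. The pigeonhole principle provides it (Lemma~\ref{lem:column}). Second, this argument loses nothing in the dimension, and so the factor $d^3$ leaves the bound (Theorem~\ref{thm:upper}). Third, we repair the statement. The original proof applies Hoeffding's inequality with a range that is too short when $d \geq 3$. We prove the theorem at all ranks with the confidence parameter that the correct range requires. We also prove it with the published parameter for $d \leq 4$, the ranks highlighted in \cite{kveton17}. At large ranks, a correction is unavoidable (Theorem~\ref{thm:lower}). Our two appendices concern only the published parameter.

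Our notation mostly follows \cite{kveton17}. We write $[n] = \set{1, \dots, n}$ and set random variables in bold. The submatrix of $M$ with rows $I$ and columns $J$ is $M(I, J)$, a colon selects all indices, and $\max M$ is the largest entry of $M$. The simplex $\cS_d = \set{x \in [0, 1]^d : \|x\|_1 \leq 1}$ has vertices $0, e_1, \dots, e_d$. The $m \times d$ matrices with all rows in $\cS_d$ are called \emph{substochastic} and form the set $\cS_{m, d}$.

\section{Setting}
\label{sec:setting}

Let $K, L > d$. The matrix of mean rewards is $\bar{R} = U V\transpose$, with unknown $U \in \cS_{K, d}$ and $V \in \cS_{L, d}$. Entry $(i, j)$ has a fixed reward distribution on $[0, 1]$ with mean $\bar{R}(i, j)$. As in \cite[Appendix A]{kveton17}, rewards are independent across entries and steps. A set of $d$ rows is a \emph{$d$-row}, and a set of $d$ columns is a \emph{$d$-column}. We always denote the former by $I$ and the latter by $J$.

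\subsection{Hott Topics}

Let $I^\ast = J^\ast = [d]$, $U^\ast = U(I^\ast, :)$, and $V^\ast = V(J^\ast, :)$. The \emph{hott topics} assumption is that every row of $U$ lies in the convex hull of zero and the rows of $U^\ast$, and likewise for $V$ and $V^\ast$. Thus for any $I$ and $J$ there are $Z, W \in \cS_{d, d}$ such that
\begin{align}
  U(I, :) = Z U^\ast\,, \qquad V(J, :) = W V^\ast\,, \qquad
  \bar{R}(I, J) = Z \bar{R}(I^\ast, J^\ast) W\transpose\,.
  \label{eq:factor}
\end{align}
In particular, $\max \bar{R}$ is attained at some $(i^\ast, j^\ast) \in [d] \times [d]$.

\subsection{Regret and Gaps}

In each step, the agent plays an \emph{arm} $(I, J)$, sees a reward for every entry of $I \times J$, and collects the one with the highest mean. The \emph{cost} of the step is $\max \bar{R} - \max \bar{R}(I, J) \in [0, 1]$. The expected regret $\mathcal{R}(n)$ is the expected total cost of the first $n$ steps.

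The \emph{volumes} of $I$ and $J$ are $u(I) = \det^2 U(I, :)$ and $v(J) = \det^2 V(J, :)$. Their \emph{gaps} are $\Delta_I = u(I^\ast) - u(I)$ and $\Delta_J = v(J^\ast) - v(J)$. Let
\begin{align*}
  c_{\min} = \min_{I, J} \min \set{u(I), v(J)}\,, \quad
  c_{\max} = \min \set{u(I^\ast), v(J^\ast)}\,, \quad
  \Delta_{\min} = \min_{I \neq I^\ast, J \neq J^\ast} \min \set{\Delta_I, \Delta_J}\,.
\end{align*}
We take these to be positive, since the bounds below are otherwise vacuous.

\section{Algorithm \lowrankelim}
\label{sec:algorithm}

We recall Algorithm 2 of \cite{kveton17}, and write $C \geq 1$ for its confidence parameter. Initially, all $d$-rows and $d$-columns are \emph{active}. Stage $\ell = 0, 1, \dots$ has $n_\ell$ rounds and confidence radius $\delta_\ell$, where
\begin{align*}
  n_\ell = \lceil 4^{\ell + 1} C \rceil \leq 5 \cdot 4^\ell C\,, \qquad
  \delta_\ell = \sqrt{C / n_\ell} \leq 2^{- \ell - 1}\,.
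\end{align*}
The rows are handled as follows. The columns are handled symmetrically in the same rounds, from their own observations.
\begin{enumerate}
  \item \emph{Exploration.} In round $t \in [n_\ell]$, draw an active $d$-column $\rnd{J}_t$ uniformly at random and make two passes. In pass $k \in \set{1, 2}$, for each row that lies in an active $d$-row, play one such $d$-row against $\rnd{J}_t$. These $d$-rows are chosen by any rule that ignores the rewards of the current stage. Store the last observation of row $i$ in the pass as $\rnd{R}_{t, k}(i, :)$.
  \item \emph{Estimation.} For each active $I$, let $\hmu_\ell(I)$ be the average over $t \in [n_\ell]$ of
  \begin{align*}
    \rnd{X}_t(I) = \det \rnd{R}_{t, 1}(I, :) \, \det \rnd{R}_{t, 2}(I, :)\,.
  \end{align*}
  \item \emph{Elimination.} At the end of the stage, deactivate every $I$ such that $\hmu_\ell(I') - \hmu_\ell(I) \geq 2 \delta_\ell$ for some $I'$ that was active in the stage.
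\end{enumerate}
Stage $\ell$ takes between $n_\ell$ and $2 (K + L) n_\ell$ steps, and only active sets are played in it.

Let $N = K^d + L^d$, and let $D$ be the largest absolute determinant of a matrix in $[0, 1]^{d \times d}$. It equals $1, 1, 2, 3$ for $d = 1, 2, 3, 4$, and is called $\det_{\max}(d)$ in \cite{kveton17}. The published value of $C$ is
\begin{align*}
  C(n) = 4 D^2 \log(N n)\,.
\end{align*}

\section{Analysis}

We prove the regret bound in Section~\ref{sec:upper}, prove the three lemmas that it uses in Section~\ref{sec:lemmas}, and compare it to the published bound in Section~\ref{sec:discussion}.

\subsection{Upper Bound}
\label{sec:upper}

\begin{theorem}
\label{thm:upper}
Let $d$ be arbitrary and $C = D^2 C(n)$, or let $d \leq 4$ and $C = C(n)$. Then \lowrankelim{} satisfies
\begin{align*}
  \mathcal{R}(n) \leq \frac{320 (K + L)}{c_{\max} c_{\min}^2 \Delta_{\min}} C + 2\,.
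\end{align*}
\end{theorem}
\begin{proof}
Let $\bmu_\ell(I)$ be $u(I)$ times the average of $v(J)$ over the $d$-columns active in stage $\ell$, and define $\bmu_\ell(J)$ symmetrically. Let $\cE$ be the event that $\abs{\hmu_\ell - \bmu_\ell} < \delta_\ell$ for all active sets, in all stages completed within $n$ steps. By Lemma~\ref{lem:concentration}, the complement of $\cE$ contributes at most $2$ to the regret. Suppose that $\cE$ occurs.

We claim that in stage $\ell$, both $I^\ast$ and $J^\ast$ are active and every active set has a gap of at most
\begin{align*}
  \gamma_\ell = 2^{2 - \ell} / c_{\min}\,.
\end{align*}
This is true for $\ell = 0$, because all volumes are at most $1$ by Lemma~\ref{lem:column}. If it is true in a completed stage $\ell$, then every active $I$ satisfies
\begin{align*}
  \hmu_\ell(I^\ast) - \hmu_\ell(I) > c_{\min} \Delta_I - 2 \delta_\ell\,.
\end{align*}
The right side is at least $-2 \delta_\ell$, so $I^\ast$ survives. If $I$ survives, then the left side is below $2 \delta_\ell$, so $\Delta_I < 4 \delta_\ell / c_{\min} \leq \gamma_{\ell + 1}$. The same holds for columns, and the claim follows by induction.

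By the claim and Lemma~\ref{lem:cost}, a step in stage $\ell$ costs at most $\gamma_\ell / c_{\max}$. It costs nothing if $\gamma_\ell < \Delta_{\min}$, because then only $I^\ast$ and $J^\ast$ are active. So the total cost is at most
\begin{align*}
  \sum_{\ell:\, \gamma_\ell \geq \Delta_{\min}} 2 (K + L) n_\ell \frac{\gamma_\ell}{c_{\max}} \leq
  \frac{40 (K + L) C}{c_{\max} c_{\min}} \sum_{\ell:\, 2^\ell \leq 4 / (c_{\min} \Delta_{\min})} 2^\ell \leq
  \frac{320 (K + L) C}{c_{\max} c_{\min}^2 \Delta_{\min}}\,,
\end{align*}
as required.
\end{proof}

\subsection{Key Lemmas}
\label{sec:lemmas}

The first two lemmas convert volume into reward, and the third controls the noise.

\begin{lemma}
\label{lem:column}
Every column of $Z \in \cS_{d, d}$ has an entry that is at least $\abs{\det Z}$.
\end{lemma}
\begin{proof}
Fix a column and let $p$ be its largest entry. Call the part of a row outside this column its \emph{tail}. The determinant is affine in each tail, so we can move the tails one at a time to vertices of $\cS_{d - 1}$ without decreasing $\abs{\det Z}$. Now each of the $d$ tails is zero or one of $d - 1$ unit vectors. Hence some tail is zero, or two tails are equal and we make one of them zero by subtracting one row from the other. Expand the determinant along the row with the zero tail. Its entry in the fixed column lies in $[-p, p]$. The cofactor is $0$ or $\pm 1$, because the other tails are zero or unit vectors. Thus $\abs{\det Z} \leq p$.
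\end{proof}

\begin{lemma}
\label{lem:cost}
The cost of any arm $(I, J)$ is at most $\max \set{\Delta_I, \Delta_J} / c_{\max}$.
\end{lemma}
\begin{proof}
Take $Z$ and $W$ from \eqref{eq:factor}. Lemma~\ref{lem:column} gives $a, b \in [d]$ with $Z(a, i^\ast) \geq \abs{\det Z}$ and $W(b, j^\ast) \geq \abs{\det W}$. Entry $(a, b)$ of $Z \bar{R}(I^\ast, J^\ast) W\transpose$ is a sum of non-negative terms. Keeping one of them,
\begin{align*}
  \max \bar{R}(I, J) \geq Z(a, i^\ast) \, \bar{R}(i^\ast, j^\ast) \, W(b, j^\ast) \geq
  \min \set{\det^2 Z, \det^2 W} \max \bar{R}\,.
\end{align*}
The lemma follows because $\max \bar{R} \leq 1$ and $0 \leq 1 - \det^2 Z = \Delta_I / u(I^\ast) \leq \Delta_I / c_{\max}$, and likewise for $W$.
\end{proof}

\begin{lemma}
\label{lem:concentration}
For $C$ as in Theorem~\ref{thm:upper}, event $\cE$ fails with probability at most $2 / n$.
\end{lemma}
\begin{proof}
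Let the algorithm run indefinitely. Condition on the history before stage $\ell$ and fix an active $I$. Given $\rnd{J}_t$, the entries in $\rnd{X}_t(I)$ are independent and $\rnd{X}_t(I)$ is affine in each of them, so its mean is $\det^2 \bar{R}(I, \rnd{J}_t) = u(I) v(\rnd{J}_t)$. Hence the $\rnd{X}_t(I)$ are i.i.d.\ in $[-D^2, D^2]$ with mean $\bmu_\ell(I)$.

By Hoeffding's inequality \cite{blm13}, an average of $m$ i.i.d.\ variables in $[-b, b]$ deviates from its mean by $\delta$ or more with probability at most $2 \exp[- m \delta^2 / (2 b^2)]$. Here this is $2 \exp[- C / (2 D^4)]$. Therefore,
\begin{align}
  P(\abs{\hmu_\ell(I) - \bmu_\ell(I)} \geq \delta_\ell) \leq 2 (N n)^{-4 / 3}
  \label{eq:tail}
\end{align}
when $C = D^2 C(n)$. This includes $C = C(n)$ for $d \leq 2$, and Appendix~\ref{sec:small} checks \eqref{eq:tail} for $C = C(n)$ and $d \in \set{3, 4}$. The same bound holds for columns. Stage $\ell$ takes at least $4^{\ell + 1}$ steps, so at most $\log_4 n \leq n^{1 / 3}$ stages can be completed in $n$ steps. Each has at most $N$ active sets, and a union bound finishes the proof.
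\end{proof}

\subsection{Discussion}
\label{sec:discussion}

Theorem 1 of \cite{kveton17} asserts that for $C = C(n)$,
\begin{align}
  \mathcal{R}(n) \leq \frac{3072 d^3 (K + L)}{c_{\max} c_{\min}^2 \Delta_{\min}} C + 4\,.
  \label{eq:original}
\end{align}
Its proof uses $2 D$ as the length of the range of $\rnd{X}_t(I)$ in Hoeffding's inequality. Since $\rnd{X}_t(I)$ is a product of two determinants, the length is $2 D^2$, and the argument calls for $C = D^2 C(n)$. Theorem~\ref{thm:upper} implies \eqref{eq:original} with this correction for every $d$, and without any correction for $d \leq 4$. The uncorrected statement cannot be proved for all $d$, as we show in Appendix~\ref{sec:large}.

\begin{theorem}
\label{thm:lower}
For any $d \geq 40$ and $K, L > d$, there is an instance with $c_{\min}, \Delta_{\min} > 0$ on which \lowrankelim{} with $C = C(n)$ has $\mathcal{R}(n) = \Omega(\sqrt{n})$ as $n \to \infty$.
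\end{theorem}

A footnote in \cite{kveton17} extends \eqref{eq:original} to an agent that collects the sum of all $d^2$ observed rewards. Our proof covers this too. By Lemma~\ref{lem:column}, all column sums of $Z$ and $W$ are at least $\abs{\det Z}$ and $\abs{\det W}$, respectively. By \eqref{eq:factor}, the sum of the entries of $\bar{R}(I, J)$ is then at least $\abs{\det Z \det W}$ times that of $\bar{R}(I^\ast, J^\ast)$, which is at most $d^2$. So the bounds in Lemma~\ref{lem:cost} and Theorem~\ref{thm:upper} are multiplied by $d^2$, and the result is still below \eqref{eq:original}.

\section{Related Work}

The model, the algorithm, and the form of the bound are due to Kveton \etal~\cite{kveton17}, and we know of no other proof of their theorem. They build on the rank-$1$ bandits of Katariya \etal~\cite{katariya17} and on the staged elimination of Auer and Ortner \cite{auer10}. Our use of Hoeffding's inequality and our summation over stages are the standard arguments of these papers. What is new in the upper bound is the passage from volume to reward. In \cite[Appendices B and D]{kveton17}, it consists of a case split on $\abs{\det Z}$, the inequalities of Hadamard and H\"older, two arguments by contradiction that produce a permutation, and a row and column decomposition of the regret that is bounded by the Cauchy--Schwarz inequality. Lemmas~\ref{lem:column} and~\ref{lem:cost} replace all of this.

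The ingredients of Lemma~\ref{lem:column} are classical. Moving rows to vertices is the usual way to maximize a determinant over a polytope. The pigeonhole step is essentially the reason why all full-dimensional simplices spanned by the vertices of a prism over a simplex have the same volume; see De Loera \etal~\cite[Section 6.2]{deloera10}. The weaker fact that $\abs{\det Z} \leq 1$, with equality only for permutation matrices, is well known and appears for instance in Kong \cite[Fact A.1 and its proof]{kong19}. Appendix~\ref{sec:large} uses the standard change-of-measure method for lower bounds on rare events.

Later papers treat neighboring problems. Baby and Pal \cite{baby24} apply elimination by determinants when every user must be served in every round. Stojanovic \etal~\cite{stojanovic23} derive gap-dependent regret bounds for low-rank bandits from entrywise spectral estimates. Both analyze different algorithms under different assumptions.

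\section{Conclusions}

In a hott topics matrix, a $d \times d$ submatrix that attains a fraction of the largest absolute determinant attains at least the same fraction of the largest entry. With this observation, the regret bound of \lowrankelim{} reduces to a routine elimination argument and loses its factor of $d^3$.

Two questions remain. For $5 \leq d \leq 39$, we prove the bound with the corrected confidence parameter, and do not determine whether the published one would also suffice. In addition, both parameters grow quickly with $d$ through $D$, and we do not know whether another estimator of the volumes can avoid this.

\appendix

\section{Proof of \eqref{eq:tail} for the Published Parameter at Ranks $3$ and $4$}
\label{sec:small}

We use the variance of $\rnd{X}_t(I)$ in addition to its range. Let $\rnd{M}$ have independent entries in $[0, 1]$ and mean $M = A B\transpose$, where $A, B \in \cS_{d, d}$. Expand $\det \rnd{M}$ as a polynomial in the entries of $\rnd{M} - M$. Its monomials are orthogonal. A monomial of degree $k$ matches $k$ rows to $k$ columns, has second moment at most $4^{-k}$, and has the complementary minor of $M$ as its coefficient, up to sign. Hence
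\begin{align*}
  \E{\det^2 \rnd{M}} \leq F = \sum_{k = 0}^d k! \, 4^{-k} s_{d - k}\,,
\end{align*}
where $s_j$ is the sum of the squared $j \times j$ minors of $M$ and $s_0 = 1$. By the Cauchy--Binet formula, $s_j$ is the $j$-th elementary symmetric polynomial in the eigenvalues of $M M\transpose$.

Since $F$ is convex in each row of $A$ and of $B$, we may assume that these rows are vertices of $\cS_d$. Then $A\transpose A = \mathrm{diag}(a)$ and $B\transpose B = \mathrm{diag}(b)$ for non-negative integer vectors $a$ and $b$ with sums at most $d$, and the eigenvalues of $M M\transpose$ are $a_i b_i$. As a polynomial in the eigenvalues, $F$ has non-negative coefficients. So, by $x y \leq (x^2 + y^2) / 2$ applied to each monomial, it is largest when $a = b$ and $a$ is a partition of $d$. The values are
\begin{align*}
  \begin{array}{c|ccc|ccccc}
    a & (1, 1, 1) & (2, 1) & (3) & (1, 1, 1, 1) & (2, 1, 1) & (2, 2) & (3, 1) & (4) \\ \hline
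    32 F & 71 & 55 & 39 & 103 & 89 & 91 & 69 & 51
  \end{array}
\end{align*}
The two factors of $\rnd{X}_t(I)$ are independent given $\rnd{J}_t$. Thus its variance $\sigma^2$ is at most $(71 / 32)^2 < 5$ for $d = 3$, and at most $(103 / 32)^2 < 11$ for $d = 4$.

Bernstein's inequality \cite{blm13} says that an average of $m$ i.i.d.\ variables with variance $\sigma^2$, each within $h$ of its mean, deviates from that mean by $\delta$ or more with probability at most $2 \exp[- m \delta^2 / (2 \sigma^2 + 2 h \delta / 3)]$. Take $h = D^2 + 1$ and $\delta = \delta_\ell \leq 1 / 2$. The denominator is at most $10 + 5 / 3$ for $d = 3$ and $22 + 10 / 3$ for $d = 4$, which is below $3 D^2$ in both cases. So the probability is at most $2 \exp[- C(n) / (3 D^2)] = 2 (N n)^{-4 / 3}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:large}

Let the rows of $U^\ast = V^\ast$ be $0.71 e_1$ and $0.7 e_1 + 0.1 e_k$ for $k = 2, \dots, d$. Let all other rows of $U$ and $V$ be convex combinations of these $d$ rows with positive weights, chosen generically so that $c_{\min} > 0$. If $I$ omits row $k \in [d]$, then all entries in column $k$ of the matrix $Z$ in \eqref{eq:factor} are below $1$, and likewise for $J$. So $\Delta_{\min} > 0$ by Lemma~\ref{lem:column}. All entries of $\bar{R}$ lie in $[0.49, 0.51]$, and $(1, 1)$ is the unique largest one. Let each reward be its mean plus $s = 0.49$ times an independent uniform sign.

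Fix a $d$-row $I_0$ that omits row $1$. Let $G$ be the event that $\hmu_0(I_0) \geq \hmu_0(I) + 1$ for all $I \neq I_0$. Since $2 \delta_0 \leq 1$, only $I_0$ survives stage $0$ on $G$. Each of the remaining $n - O(\log n)$ steps then costs at least a positive constant. It therefore suffices to show that $P(G) = \Omega(n^{-1 / 2})$.

In round $t$ of stage $0$, let $\rnd{S}_{t, k}$ be the $d \times d$ matrix of the noise signs in $\rnd{R}_{t, k}(I_0, :)$, and let $\rnd{f}_t = \det \rnd{S}_{t, 1} \det \rnd{S}_{t, 2}$. Distinct products of signs are orthogonal, so
\begin{align*}
  \E{\rnd{f}_t} = 0\,, \qquad \E{\rnd{f}_t^2} = (d!)^2\,, \qquad
  \E{\rnd{f}_t \rnd{X}_t(I)} = \begin{cases} s^{2 d} (d!)^2 & \text{if } I = I_0\,, \\ 0 & \text{otherwise}\,. \end{cases}
\end{align*}
Let $\theta = 3 s^{-2 d} (d!)^{-2}$. By Hadamard's inequality, an $m \times m$ matrix with entries in $[-1, 1]$ has absolute determinant at most $m^{m / 2}$. Together with $d! \geq (d / e)^d$, this gives $\abs{\theta \rnd{f}_t} \leq 3 (31 / d)^d < 1$. Hence $\prod_{t = 1}^{n_0} (1 + \theta \rnd{f}_t)$ is the density of a probability measure $Q$ with respect to $P$.

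Under $Q$, the vectors $(\rnd{X}_t(I))_I$ are i.i.d.\ in $t$, with a law that does not depend on $n$. The mean of $\rnd{X}_t(I_0)$ is at least $3$, and the mean of every other $\rnd{X}_t(I)$ is at most $1$. So $Q(G) \to 1$ by the law of large numbers. By the Cauchy--Schwarz inequality and $n_0 \leq 20 D^2 \log(N n)$,
\begin{align*}
  Q(G)^2 \leq P(G) \left(1 + \theta^2 (d!)^2\right)^{n_0} \leq P(G) (N n)^\alpha\,, \qquad
  \alpha = \frac{180 D^2}{s^{4 d} (d!)^2}\,.
\end{align*}
It remains to bound $\alpha$. For $M \in [0, 1]^{d \times d}$, border the matrix with entries $1 - 2 M(i, j)$ by a first row and column of ones. The result has determinant $(-2)^d \det M$, so Hadamard's inequality gives $D^2 \leq 4^{-d} (d + 1)^{d + 1} \leq 2 \pi d (d / 4)^d$. By Stirling's bound $(d!)^2 \geq 2 \pi d (d / e)^{2 d}$,
\begin{align*}
  \alpha \leq 180 \left(\frac{e^2}{4 s^4 d}\right)^d \leq 180 \left(\frac{33}{d}\right)^d < \frac{1}{2}
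\end{align*}
for all $d \geq 40$. Thus $P(G) = \Omega(n^{-1 / 2})$. \qed

\end{document}
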